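# A Short Proof of the Error Formulas for Total Least Squares Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gupta and Dokmanić found the first-order reconstruction errors of total least squares (TLS) and least squares (LS) phase retrieval when both the sensing vectors and the measurements are perturbed. Their proof differentiates an argmin and inverts a large block Hessian. We show that their formula is the limit of an exact identity, obtained by factoring a difference of two squares and solving one scalar linear equation. This proves the TLS and LS formulas together, including the quadratic remainder, without second derivatives, the implicit function theorem or matrix inversion lemmas. The argument also shows that minimizers exist, and it extends to complex signals.

**Index Terms**—Phase retrieval, total least squares, sensing vector error, perturbation analysis.

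## I. Introduction

Phase retrieval asks for a signal $x$, real or complex and of length $N$, given sensing vectors $a_m$ and intensities

$$y_m\approx|\langle a_m,x\rangle|^2,\qquad m=1,\dots,M.$$

The least squares (LS) estimate trusts the sensing vectors and solves

$$\min_x\ \sum_{m=1}^M\big(y_m-|\langle a_m,x\rangle|^2\big)^2. \tag{LS}$$

For imperfectly known sensing vectors, Gupta and Dokmanić [1] proposed the total least squares (TLS) estimate

$$\min_{x,\hat a_1,\dots,\hat a_M}\ \sum_{m=1}^M\lambda_a\|\hat a_m-a_m\|^2+\lambda_y\big(y_m-|\langle \hat a_m,x\rangle|^2\big)^2, \tag{TLS}$$

with weights $\lambda_a,\lambda_y>0$. Their main theoretical result [1, Proposition 3 and Lemma 1] expands both estimates to first order in the data errors, in the real-valued case. We give a short, self-contained proof of that result.

### A. Related work

The proof in [1] uses the argmin differentiation formulas of Gould et al. [2]. It computes a Hessian of order $MN+N$ and two families of mixed derivatives. It then inverts the Hessian with a Schur complement and the Sherman–Morrison formula, and evaluates the result at the error-free data.

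The weighted least squares form of the answer is classical in nonlinear errors-in-variables regression [3]. Boggs, Byrd and Schnabel [4] eliminate the corrections from a linearized problem, and Boggs and Donaldson [5] compute the asymptotic covariance. The shortest earlier route that we know follows these ideas. One applies the implicit function theorem at the error-free point, where the Hessian equals the Gauss–Newton matrix, and then performs the block elimination.

The same weights appear in curve fitting, in the work of Kanatani [6] and of Chernov and Lesort [7]. The latter give a brief leading-order calculation for weighted algebraic fits under a standing regularity assumption. To apply it here, one must also justify replacing the TLS objective by its gradient-weighted approximation. Breiding and Vannieuwenhoven [8] develop a general sensitivity theory for nearest-point problems using Riemannian geometry.

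These approaches linearize the problem and then solve it. We reverse the order, because for quadratic measurements the corrections can be handled exactly by scalar algebra. The device of writing an increment exactly as a continuous slope times the perturbation is due to Carathéodory; see [9]. The observation that TLS corrections are parallel to the signal is already in [1].

### B. Contributions and paper organization

Our contribution is an exact error identity and the proof that follows from it. Section II derives the identity, and Section III-A deduces the theorem of [1]. These two parts are the entire proof, and they use none of the cited results.

The remaining material is supplementary. Section III-B recovers the expected errors of [1, Proposition 4]. Section III-C treats the complex case, which the error analysis in [1] does not cover. We conclude in Section IV. Appendix B gives a short derivation of the sensing vector update of [1, Proposition 1].

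## II. Stationary Points of TLS Phase Retrieval

In this section we show that the error at a stationary point satisfies a system of weighted normal equations. All quantities are real until Section III-C, and vector norms are Euclidean.

Let $x^\#$ be the ground truth signal and $\tilde a_m$ the error-free sensing vectors. Put $b_m=\tilde a_m^Tx^\#$ and $\tilde y_m=b_m^2$. The observed data are

$$a_m=\tilde a_m+\delta_m,\qquad y_m=\tilde y_m+\eta_m,$$

and $\gamma\in\mathbb R^{MN+M}$ stacks all the $\delta_m$ and $\eta_m$. The matrices $A,\tilde A,\hat A$ have rows $a_m^T,\tilde a_m^T,\hat a_m^T$.

### A. Optimality conditions

With $\rho=\lambda_y/\lambda_a$, the TLS objective is a positive multiple of

$$\mathcal J(x,\hat A)=\sum_{m=1}^M\big((\hat a_m^Tx)^2-y_m\big)^2+\rho^{-1}\|\hat A-A\|_F^2. \tag{1}$$

We treat LS as the case $\rho=0$, meaning that $\hat A=A$ is imposed and the last term is dropped.

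Write $\nu_m=\hat a_m^Tx$ and $u_m=\nu_m(\nu_m^2-y_m)$. The gradients of (1) in $\hat a_m$ and in $x$ vanish exactly when

$$\hat a_m=a_m-2\rho\,u_mx\quad(1\le m\le M),\qquad \hat A^Tu=0. \tag{2}$$

For $\rho=0$, these equations describe the stationary points of LS.

### B. An exact error identity

Let $s_m=\nu_m+b_m$. Define a diagonal matrix $\hat W$ and a vector $\hat w$ by

$$\hat W_{mm}=\frac{\nu_ms_m/2}{1+2\rho\,\nu_ms_m\,x^Tx^\#},\qquad \hat w_m=\frac{\eta_m}{s_m}-\delta_m^Tx^\#. \tag{3}$$

**Lemma 1.** *If $(x,\hat A)$ satisfies (2) and the denominators in (3) are nonzero, then*

$$\hat A^T\hat W\hat A\,(x-x^\#)=\hat A^T\hat W\hat w. \tag{4}$$

*Proof:* Let $h=x-x^\#$. The first equation in (2) gives

$$\nu_m-b_m=\hat a_m^Th+(\hat a_m-\tilde a_m)^Tx^\#=\hat a_m^Th+\delta_m^Tx^\#-2\rho\,u_m\,x^Tx^\#.$$

Since $\nu_m^2-y_m=s_m(\nu_m-b_m)-\eta_m$, it follows that

$$u_m=\nu_ms_m\big(\hat a_m^Th-\hat w_m-2\rho\,u_m\,x^Tx^\#\big).$$

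Solving for $u_m$ gives $u_m=2\hat W_{mm}(\hat a_m^Th-\hat w_m)$. Now $\hat A^Tu=0$ is (4). ∎

## III. TLS and LS Reconstruction Errors

In this section we obtain the first-order errors by evaluating the coefficients of (4) at the ground truth.

### A. Reconstruction error analysis

Following [1], let $\tilde Y=\operatorname{diag}(\tilde y_m)$ and $E_Y=\operatorname{diag}(\eta_m)$, let $E_A$ have rows $\delta_m^T$, and define

$$D=\big(I+4\rho\|x^\#\|^2\tilde Y\big)^{-1},\qquad w=\big((2\tilde Y)^{-1}E_Y\tilde A-E_A\big)x^\#.$$

Thus $w_m=\eta_m/(2b_m)-\delta_m^Tx^\#$. We assume that every $\tilde y_m$ is positive and that $\tilde A$ has rank $N$. These are exactly the conditions under which the formulas of [1] are defined.

The error-free equations $(\tilde a_m^Tx)^2=\tilde y_m$ have more than one solution, so we must specify which one is being perturbed. Fix any closed set $\Omega\subset\mathbb R^N$ that contains $x^\#$ in its interior and contains no other solution. Two choices matter.

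- A small closed ball about $x^\#$ always qualifies, because the rank condition allows at most $2^M$ solutions. This gives the local solution through $x^\#$ that is differentiated in [1].
- If $\pm x^\#$ are the only solutions, the half-space $\{x:x^Tx^\#\ge0\}$ qualifies. Since $\mathcal J$ is even in $x$, this gives the *global* minimizers, with the sign chosen closest to $x^\#$.

Implied constants below may depend on $\tilde A$, $x^\#$, $\rho$ and $\Omega$, but not on $\gamma$ or on the choice of minimizer.

**Proposition 1** ([1, Proposition 3 and Lemma 1])**.** *Let $\rho\ge0$. For all sufficiently small $\gamma$, the objective (1) attains its minimum subject to $x\in\Omega$, and every minimizer satisfies*

$$x=x^\#+\big(\tilde A^T\tilde YD\tilde A\big)^{-1}\tilde A^T\tilde YD\,w+O(\|\gamma\|^2). \tag{5}$$

*Hence any selection of minimizers is differentiable at $\gamma=0$. The first-order reconstruction errors, that is, the norms of the linear terms, are*

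$$e_{\rm TLS}=\Big\|\big(\tilde A^T\tilde YD\tilde A\big)^{-1}\tilde A^T\tilde YD\,w\Big\|,\qquad e_{\rm LS}=\Big\|\big(\tilde A^T\tilde Y\tilde A\big)^{-1}\tilde A^T\tilde Y\,w\Big\|.$$

*Proof:* We first locate the minimizers. Since $\mathcal J(x^\#,A)=O(\|\gamma\|^2)$, every feasible pair with $\mathcal J(x,\hat A)\le\mathcal J(x^\#,A)$ satisfies

$$\hat A=\tilde A+O(\|\gamma\|),\qquad (\hat a_m^Tx)^2=\tilde y_m+O(\|\gamma\|). \tag{6}$$

For small $\gamma$, the first estimate keeps the least singular value of $\hat A$ away from zero, and the second then bounds $x$ uniformly. These pairs therefore form a nonempty compact set, so a minimizer exists. As $\gamma\to0$, every limit point of minimizing signals lies in $\Omega$ and, by (6), solves the error-free equations. Thus all minimizers tend to $(x^\#,\tilde A)$. In particular, for small $\gamma$ they are interior and satisfy (2).

At $(x,\hat A)=(x^\#,\tilde A)$ we have $\nu_m=b_m$ and $s_m=2b_m$. There the denominators in (3) are nonzero,

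$$\hat W=\tilde YD,\qquad \hat w=w, \tag{7}$$

and $\hat A^T\hat W\hat A$ is positive definite. For minimizers near this point, Lemma 1 therefore gives

$$x-x^\#=\big(\hat A^T\hat W\hat A\big)^{-1}\hat A^T\hat W\hat w=:L(x,\hat A)\,\gamma. \tag{8}$$

Here we used that $\hat w$ is linear in $\gamma$ for fixed $(x,\hat A)$. By (3), the matrix $L$ is a rational function of $(x,\hat A)$ alone, and its denominators do not vanish at $(x^\#,\tilde A)$. It is thus bounded and Lipschitz near that point.

Boundedness and (8) give $x-x^\#=O(\|\gamma\|)$. Together with (6), the Lipschitz property then gives $L(x,\hat A)=L(x^\#,\tilde A)+O(\|\gamma\|)$. Substituting this into (8) and using (7) proves (5). For LS we have $\rho=0$ and $D=I$. ∎

### B. Expected reconstruction errors

Write $R_\rho=(\tilde A^T\tilde YD\tilde A)^{-1}\tilde A^T\tilde YD$, so that $e_{\rm TLS}=\|R_\rho w\|$ and $e_{\rm LS}=\|R_0w\|$. Formula (9) below is [1, Proposition 4]. The optimal ratio was checked numerically in [1]. Its proof is the classical Gauss–Markov argument; compare [6], [7].

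**Proposition 2.** *Suppose the entries of $\gamma$ are uncorrelated and have mean zero, with variance $\sigma_\delta^2$ for each entry of $\delta_m$ and variance $\sigma_\eta^2>0$ for each $\eta_m$. Then*

$$\mathbb E\|R_\rho w\|^2=\sigma_\delta^2\|x^\#\|^2\|R_\rho\|_F^2+\frac{\sigma_\eta^2}{4}\big\|R_\rho\tilde Y^{-1/2}\big\|_F^2. \tag{9}$$

*This is minimized over $\rho\ge0$ at $\rho_*=\sigma_\delta^2/\sigma_\eta^2$.*

*Proof:* The covariance of $w$ is $\Sigma=\sigma_\delta^2\|x^\#\|^2I+\frac14\sigma_\eta^2\tilde Y^{-1}$, and both sides of (9) equal $\operatorname{tr}(R_\rho\Sigma R_\rho^T)$.

At $\rho_*$ we have $\tilde YD=\frac14\sigma_\eta^2\Sigma^{-1}$, so the columns of $\Sigma R_{\rho_*}^T$ lie in the range of $\tilde A$. The matrix $\Delta=R_\rho-R_{\rho_*}$ vanishes on this range because $R_\rho\tilde A=I$ for every $\rho$. Hence $R_\rho\Sigma R_\rho^T=R_{\rho_*}\Sigma R_{\rho_*}^T+\Delta\Sigma\Delta^T$, and the last term has nonnegative trace. ∎

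### C. Complex-valued signals and sensing vectors

For complex data put $b_m=\tilde a_m^*x^\#$ and $\tilde y_m=|b_m|^2$, and define $D$ as before. To remove the global phase we use the real vector space

$$H=\{v\in\mathbb C^N:\operatorname{Im}(v^*x^\#)=0\},$$

with inner product $\operatorname{Re}(v^*v')$. Transposes denote adjoints for this inner product. Define $G:H\to\mathbb R^M$ and $z\in\mathbb R^M$ by

$$(Gv)_m=2\operatorname{Re}(\bar b_m\tilde a_m^*v),\qquad z_m=\eta_m-2\operatorname{Re}(\bar b_m\delta_m^*x^\#).$$

**Proposition 3.** *Suppose $G$ is injective and the error-free data determine $x^\#$ up to a global phase. For sufficiently small $\gamma$, global TLS and LS minimizers exist. Each of them, rotated so that $x^*x^\#\ge0$, satisfies*

$$x=x^\#+(G^TDG)^{-1}G^TDz+O(\|\gamma\|^2),$$

*where $D=I$ for LS.*

*Proof:* See Appendix A. ∎

## IV. Conclusion

Near the ground truth, the TLS and LS reconstruction errors exactly solve weighted normal equations whose coefficients depend on the estimate. Evaluating these coefficients at the ground truth changes the solution only at second order and gives the formulas of Gupta and Dokmanić. Lemma 1 itself does not require small errors, so it may also be useful at noise levels where the first-order formulas lose accuracy.

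## Appendix A: Proof of Proposition 3

The matrices $A,\tilde A,\hat A$ now have rows $a_m^*,\tilde a_m^*,\hat a_m^*$. Injectivity of $G$ forces $x^\#\ne0$. It also forces $\tilde A$ to have rank $N$, since any null vector of $\tilde A$ can be rotated into $H$, where $G$ annihilates it. The compactness argument of Proposition 1 then shows that global minimizers exist and, after rotation, satisfy $x\to x^\#$ and $\hat A=\tilde A+O(\|\gamma\|)$. Since $c=x^*x^\#$ is real, both $x$ and $h=x-x^\#$ lie in $H$.

Put $\nu_m=\hat a_m^*x$, $s_m=\nu_m+b_m$ and $r_m=|\nu_m|^2-y_m$. Define $P,Q:H\to\mathbb R^M$ and $\hat z\in\mathbb R^M$ by

$$(Pv)_m=2\operatorname{Re}(\bar\nu_m\hat a_m^*v),\qquad (Qv)_m=\operatorname{Re}(\bar s_m\hat a_m^*v),\qquad \hat z_m=\eta_m-\operatorname{Re}(\bar s_m\delta_m^*x^\#).$$

Stationarity gives $\hat a_m=a_m-2\rho\,r_m\bar\nu_mx$ and $P^Tr=0$. The first equation yields

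$$\nu_m-b_m=\hat a_m^*h+\delta_m^*x^\#-2\rho\,c\,r_m\nu_m.$$

Substitute this into $r_m=\operatorname{Re}\big(\bar s_m(\nu_m-b_m)\big)-\eta_m$ and solve for $r_m$. Near $(x^\#,\tilde A)$ this gives

$$r=\hat D(Qh-\hat z),\qquad \hat D=\operatorname{diag}\big(1+2\rho\,c\operatorname{Re}(\bar s_m\nu_m)\big)^{-1}.$$

Therefore $P^T\hat DQ\,h=P^T\hat D\hat z$.

At $(x^\#,\tilde A)$ we have $P=Q=G$, $\hat D=D$ and $\hat z=z$, and $G^TDG$ is positive definite. So $h=L(x,\hat A)\gamma$, where $L$ is rational in the real coordinates of $(x,\hat A)\in H\times\mathbb C^{M\times N}$ and is bounded and Lipschitz near $(x^\#,\tilde A)$. As before, this gives first $h=O(\|\gamma\|)$ and then $h=L(x^\#,\tilde A)\gamma+O(\|\gamma\|^2)$, which is the claim. ∎

## Appendix B: Correcting Sensing Vectors with One Cubic

For fixed complex $x\ne0$, the algorithm of [1] minimizes

$$f(\hat a)=\lambda_a\|\hat a-a\|^2+\lambda_y\big(y-|x^*\hat a|^2\big)^2.$$

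Write $x^*a=t\omega$ with $t\ge0$ and $|\omega|=1$, and set $\alpha=2\lambda_y\|x\|^2$ and $\beta=\lambda_a-\alpha y$. Proposition 1 of [1] finds a minimizer by comparing candidates built from the positive roots of the two cubics $\alpha r^3+\beta r\pm\lambda_at$. One cubic suffices, because the problem reduces to the scalar proximity operator computed by Soulez et al. [10, Section 3].

**Lemma 2.** *Let $r^\dagger$ be the largest nonnegative root of $p(r)=\alpha r^3+\beta r-\lambda_at$, and let $\hat a(r)=a+(r-t)\,\omega x/\|x\|^2$. Then $\hat a(r^\dagger)$ minimizes $f$.*

*Proof:* If $|x^*\hat a|=r$, then $\|x\|\,\|\hat a-a\|\ge|r-t|$, with equality at $\hat a(r)$. It remains to minimize

$$g(r)=\lambda_a(r-t)^2/\|x\|^2+\lambda_y(y-r^2)^2$$

over $r\ge0$, where $g'=2p/\|x\|^2$. On $[0,\infty)$ the function $p$ is convex, starts at $p(0)\le0$ and tends to infinity. It is therefore nonpositive on $[0,r^\dagger]$ and positive beyond $r^\dagger$. ∎

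When $r^\dagger>0$, this minimizer is one of the candidates in [1], which proves their proposition. In the remaining case, $t=0$ and $\beta\ge0$, their candidate list is empty and $a$ itself is optimal.
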